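# Two Channels Suffice: Exact Input–Output Bounds for Matrices with Ring-Sectorial Gain and Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complex matrices whose singular values lie in an interval $[m,M]$ with $m>0$ and whose numerical range lies in a sector of half-angle less than $\pi/2$. We show that every input–output pair of such a matrix, in any finite dimension, is also produced by a $2\times2$ matrix with the same bounds. The possible pairs are described by one inequality with two scalar parameters. This gives an exact frequency-wise nonsingularity test for interconnections of independent blocks of this kind. It also gives a sharp Kantorovich inequality for sectorial matrices, the largest possible Crawford defect, and the optimal phase sector of a series connection. Two examples compare the results with earlier bounds.

## I. Introduction

Small-gain and small-phase analysis [2], [3] describes a MIMO block by its largest gain and its phase sector. Ponomarev [1] extended it to hierarchies of interconnections by also bounding each block away from zero, which turns the sector into a *ring sector*.

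### A. How Far Can a Block Turn Its Input?

For a unit input $x$, write
$$Ax=zx+(\text{a vector of length } h \text{ orthogonal to } x).$$
The phase sector restricts $\arg z$, and the gains restrict $|z|^2+h^2$. The number $h$ measures how far the block is from acting as a scalar. The composition rules of [1] rest on the estimate $h\le\delta(A)|z|$, where $\delta$ is the Crawford defect, and [1] suggests looking for a less conservative estimate that is still computable.

We ask for the exact answer in terms of the ordinary gain and phase data. *Given the smallest gain, the largest gain, and the phase sector, which pairs $(x,Ax)$ can occur?* Checking the gain and phase of the pair itself is not enough, because $A$ must obey the bounds on all other inputs too.

### B. Earlier Work

For positive definite matrices, the largest angle between $x$ and $Ax$ is given by the Kantorovich inequality [9]. Condition numbers were used to correct MIMO phase estimates in [10]. Drury's deviation bound [6] controls $h$ when only the numerical range is constrained.

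Our question amounts to finding the union of the Davis–Wielandt shells of a class of matrices; see [5] for the role of these shells in stability analysis. The closest work we know is [4]. It gives inner and outer estimates of this union when there is no lower gain bound.

The segmental phase [7] and the $\theta$-symmetric scaled relative graph [8] take the angle between input and output as given data. Here that angle is derived from gain and sectorial phase.

### C. Proposed Approach

Upper gain bounds and phase bounds survive compression to the plane spanned by $x$ and $Ax$, so they can be studied on $2\times2$ matrices; cf. [11]. A lower gain bound does not survive. For example, the compression of a unitary matrix to a non-invariant plane is not an isometry.

We prove that a suitable $2\times2$ matrix exists nonetheless (Theorem 1). The proof takes the Lagrange multiplier of an extremal $2\times2$ problem and shows that it gives a valid inequality in every dimension. One case uses Agler's hereditary calculus [12]. The other confines a Rayleigh quotient of $A+mMA^{-1}$ to two disks, one determined by the gains and one by the phases.

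### D. Some Comments

The bounds used in [1] imply ours, with $m=c(A)$ and $M=1/c(A^{-1})$, where $c$ is the Crawford number. Thus our results apply to every sectorial block of [1]. For two blocks in series, with defects at most $\delta$ and fixed half-angles summing to less than $\pi/2$, they reduce the phase penalty from order $\delta^2$ to order $\delta^4$ (Remark 2).

All claims of exactness refer to the class defined by singular values and phases. The Crawford numbers of a particular matrix may carry further information.

### E. Structure of the Paper

Sections II–IV set up the problem. Section V states the results, Section VI discusses their scope, and Section VII contains examples. The longer proofs are in the appendices.

## II. Notation

- $j$ is the imaginary unit, $\|\cdot\|$ is the 2-norm, and $\|x\|_P^2=x^*Px$.
- $\Sigma_\alpha=\{\varrho e^{j\phi}:\varrho\ge0,\ |\phi|\le\alpha\}$.
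- $\mathcal W(A)=\{x^*Ax:\|x\|=1\}$ is the numerical range. The matrix $A$ is *sectorial* if $0\notin\mathcal W(A)$.
- $c(A)=\operatorname{dist}(0,\mathcal W(A))$, and $\delta(A)=\big(1/(c(A)c(A^{-1}))-1\big)^{1/2}$ is the Crawford defect [1].
- $\operatorname{Rot}(\theta)$ is the rotation of the real plane through $\theta$.

A *quadratic function* is $q(w)=a+\bar\beta w+\beta\bar w+d|w|^2$ with $a,d\in\mathbb R$ and $\beta\in\mathbb C$. We put
$$q(A)=aI+\bar\beta A+\beta A^*+dA^*A .$$

## III. Problem Statement

Throughout, $n\ge2$, $0<m\le M$, and $0\le\alpha<\pi/2$.

**Definition 1 (Ring-sectorial class).** $\mathcal R_n(m,M,\alpha)$ is the set of $A\in\mathbb C^{n\times n}$ with all singular values in $[m,M]$ and $\mathcal W(A)\subseteq\Sigma_\alpha$.

Sectors with another center are obtained by multiplying by $e^{j\theta}$.

**Problem 1.** Given $x,y\in\mathbb C^n$ with $\|x\|=1$, decide whether $y=Ax$ for some $A\in\mathcal R_n(m,M,\alpha)$.

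By unitary invariance, the pair enters only through
$$g=\|y\|,\qquad z=x^*y,\qquad h=\|y-zx\|=\sqrt{g^2-|z|^2}.$$

## IV. Preliminaries

For $\alpha>0$, the class is defined by $q_i(A)\succeq0$, $i=1,\dots,4$, where
$$q_1=M^2-|w|^2,\quad q_2=|w|^2-m^2,\quad q_{3,4}=\sin\alpha\operatorname{Re}w\mp\cos\alpha\operatorname{Im}w. \tag{1}$$
Its members are sectorial. Indeed, $x^*Ax=0$ forces $q_3(A)x=q_4(A)x=0$, hence $Ax=0$ and $x=0$. For $\alpha=0$ they are positive definite.

Each member therefore has a *sectorial decomposition* [2]
$$A=Q^*\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})\,Q,\qquad \det Q\ne0,\quad |\phi_k|\le\alpha. \tag{2}$$
The numbers $\phi_k$ are the *phases* of $A$.

**Lemma 1.** The class $\mathcal R_n(m,M,\alpha)$ contracts within itself to $mI$, by a homotopy that depends continuously on $A$ and $m$.

*Proof.* Let $A=U|A|$ be the polar decomposition. For $0\le t<1$, the matrix $U|A|^t=A(A^*A)^{(t-1)/2}$ is a positive multiple of
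$$\int_0^\infty(\lambda A^{-1}+A^*)^{-1}\lambda^{(t-1)/2}\,d\lambda .$$
Adjoints, inverses, and positive combinations keep the numerical range in $\Sigma_\alpha$. So $m^{1-t}U|A|^t$ joins $A$ to $mU$ within the class, and $mU^t$ joins $mU$ to $mI$. ∎

We associate four numbers with the class:
$$\nu=\arcsin\frac{M-m}{M+m},\qquad \varphi=\arcsin(\sin\alpha\cos\nu),$$
$$r=\tan\nu=\frac{M-m}{2\sqrt{mM}},\qquad p=\sqrt{r^2+\cos^2\alpha}=\frac{\cos\varphi}{\cos\nu}.$$

**Definition 2 (Model matrix).** A *model matrix* is
$$\sqrt{mM}\,\big(\sec\nu\operatorname{Rot}(\varphi)+H\big),$$
where $H$ is a real symmetric traceless $2\times2$ matrix of norm $r$.

Its singular values are $\sqrt{mM}(\sec\nu\pm r)$, that is, $M$ and $m$. Its numerical range is $\sqrt{mM}$ times the ellipse with center $p$, real semi-axis $r$, and imaginary semi-axis $\sin\alpha$. Since $p^2-r^2=\cos^2\alpha$, this ellipse is inscribed in $\Sigma_\alpha$. Hence model matrices belong to $\mathcal R_2(m,M,\alpha)$.

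## V. Main Results

### A. Input–Output Pairs

For $z\in\Sigma_\alpha$ and $0<s\le g\le S$, define
$$G=\sqrt{(S^2-g^2)(g^2-s^2)},\qquad F=2\sqrt{sS\big((\operatorname{Re}z)^2-|z|^2\cos^2\alpha\big)},$$
$$\ell=|Se^{j\alpha}+se^{-j\alpha}| .$$

**Theorem 1 (Two channels suffice).** The following are equivalent.

(a) $y=Ax$ for some $A\in\mathcal R_n(m,M,\alpha)$.

(b) Some $C\in\mathcal R_2(m,M,\alpha)$ has first column $(z,h)^{\mathsf T}$.

(c) $z\in\Sigma_\alpha$, and there are $s,S$ with $m\le s\le g\le S\le M$ such that
$$\ell\,h\le G+F. \tag{3}$$

*Proof.* For (b)⇒(a), let $C$ act on a plane containing $x$ and $y$, and let $mI$ act on its orthogonal complement. Appendix B proves (b)⇔(c), and Appendix C proves (a)⇒(b). ∎

The term $G$ vanishes when the gain of the pair is at an end of $[s,S]$; it has the form of the variance bound in [13]. The term $F$ vanishes when the phase of the pair is $\pm\alpha$. Thus the orthogonal component is limited by the unused gain range plus the unused phase range.

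**Remark 1 (Davis–Wielandt shells).** The set of attainable points $(z,g^2)$ is the same for all $n\ge2$. It is also convex, because direct sums produce convex combinations. The class itself is generally not convex.

### B. Arbitrary Interconnections

Call a pair $(x,y)$ *admissible* if $x=y=0$, or if $x\ne0$ and the pair satisfies (c) after division by $\|x\|$. Consider blocks $y_k=A_kx_k$ connected through a known system $\mathbf x=\Gamma\mathbf y$, where $\mathbf x$ and $\mathbf y$ stack the signals. The blocks range independently over $e^{j\theta_k}\mathcal R_n(m_k,M_k,\alpha_k)$.

**Corollary 1.**

1. The matrix $I-\Gamma\operatorname{diag}(A_k)$ is nonsingular for all choices of the blocks if and only if no $\mathbf y\ne0$ makes all pairs $(x_k,e^{-j\theta_k}y_k)$ admissible.
2. Let $\Gamma\in\mathcal{RH}_\infty$. Let $m_k,M_k,\alpha_k,e^{j\theta_k}$ be continuous functions of the frequency on the circle $\mathbb R\cup\{\infty\}$, and suppose the test in part 1 is passed at every frequency. If one choice of $\mathcal{RH}_\infty$ blocks obeying the bounds gives an internally stable system, then every such choice does.

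*Proof.* Singularity means that the interconnection equations have a nonzero solution. Such a solution prescribes one pair per block, so part 1 follows from Theorem 1.

For part 2, Lemma 1 gives a homotopy between any two choices along which $\det(I-\Gamma\operatorname{diag}(A_k))$ does not vanish on the frequency circle. The winding numbers agree. By the argument principle, so do the numbers of right half-plane zeros. ∎

### C. Crawford Defect and Segmental Bounds

**Corollary 2.** Every $A\in\mathcal R_n(m,M,\alpha)$ satisfies
$$c(A)\ge\sqrt{mM}\,(p-r),\qquad c(A^{-1})\ge\frac{p-r}{\sqrt{mM}},\qquad 1+\delta(A)^2\le\frac1{(p-r)^2}.$$
Model matrices attain all three bounds.

*Proof.* Let $z\in\mathcal W(A)$. We claim that $2\operatorname{Re}z\ge\ell-S+s$ for some $m\le s\le S\le M$. If $\operatorname{Re}z\ge g\cos\alpha$, take $s=S=g$. Otherwise $z$ is the corner entry of the matrix (11) in Appendix B. Its Hermitian part has determinant $sS\cos^2\alpha$ and trace at most $\ell$, so its smaller eigenvalue is at least $(\ell-S+s)/2$.

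Since $\ell$ is 1-Lipschitz in each of $s$ and $S$, this expression is smallest at $(s,S)=(m,M)$. This gives the first bound. Applying it to $A^{-1}\in\mathcal R_n(1/M,1/m,\alpha)$ gives the rest. Equality follows from the ellipse in Section IV. ∎

Put
$$\psi(\gamma)=\varphi+\arccos(\cos\nu\cos\gamma).$$

**Theorem 2 (Kantorovich inequality for sectorial matrices).** If $A\in\mathcal R_n(m,M,\alpha)$ and $|\gamma|\le\pi/2-\alpha$, then for all $x$
$$\operatorname{Re}(e^{-j\gamma}x^*Ax)\ge\cos\psi(\gamma)\,\|x\|\,\|Ax\| .$$
The constant is optimal for every such $\gamma$ and every $n\ge2$.

*Proof.* See Appendix D. ∎

In the language of [7], $\psi(\gamma)$ is the worst-case segmental radius about the center $\gamma$. In particular, the largest angle between input and output is $\varphi+\nu$. For $\alpha=0$ this is the classical Kantorovich angle $\nu$. The polar decomposition gives only $\alpha+\nu$, which is strictly larger when $\alpha,\nu>0$.

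### D. Series Connection

**Theorem 3.** Let $A_k$ range over $\mathcal R_n(m_k,M_k,\alpha_k)$, and let $B=A_N\cdots A_1$. All such products are sectorial if and only if
$$\sum_k(\varphi_k+\nu_k)<\frac\pi2 . \tag{4}$$
Assume (4), with some $\nu_k>0$. Let $\lambda>0$ be the unique solution of
$$\sum_k\Big(\varphi_k+\arcsin\big(\sqrt{1+\lambda^2}\,\sin\nu_k\big)\Big)=\frac\pi2 . \tag{5}$$
Then $B\in\mathcal R_n(\prod m_k,\prod M_k,\alpha_*)$, where
$$\alpha_*=\frac\pi2-\sum_k\arcsin(\lambda r_k),$$
and no smaller half-angle works for all choices of the factors. If (4) holds and all $\nu_k=0$, the optimal half-angle is $\sum\alpha_k$.

*Proof.* See Appendix E. ∎

**Remark 2 (Two blocks).** For $N=2$, under (4),
$$\sin\alpha_*=p_1\sin\alpha_2+p_2\sin\alpha_1+r_1r_2. \tag{6}$$
If both defects are at most $\delta$, we may take $M_k/m_k\le1+\delta^2$, so that $r_k\le\delta^2/2$. For fixed $\alpha_1+\alpha_2<\pi/2$, formula (6) then gives $\alpha_*=\alpha_1+\alpha_2+O(\delta^4)$. The series theorem of [1] adds $\arcsin\delta^2$ instead.

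## VI. Discussion

### A. Is the Reduction to Two Channels Automatic?

It fails for other systems of quadratic constraints. The conditions $A^*A=I$ and $\operatorname{Re}(e^{2\pi jk/3}A)\succeq-I/2$ for $k=0,1,2$ describe the unitary matrices whose eigenvalues are cube roots of unity. The $3\times3$ cyclic shift satisfies them and maps a vector to an orthogonal one. No $2\times2$ matrix satisfying them does so, since its numerical range lies on an edge of the triangle with these vertices.

### B. Limitations

The parameters $s,S$ in (3) cannot always be set to $m,M$. If $g=M>m$, $\alpha>0$, and $z=g\cos\alpha$, then (3) holds with $s=S=M$ but fails with $(s,S)=(m,M)$.

Corollary 1 is exact at each fixed frequency. We do not claim that a singular choice always extends to rational blocks obeying the bounds at all frequencies. We also make no claim about the cost of the test for many blocks.

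Theorem 3 is optimal for one series connection. Applying it repeatedly in a hierarchy can lose information.

## VII. Examples

### A. A Cross-Coupled Loop

At some frequency, let $A\in\mathcal R_2(1/2,\,2,\,30^\circ)$ be in negative feedback with $-\operatorname{Rot}(-\theta)$, where $0\le\theta\le90^\circ$. The loop is singular exactly when $Ax=\operatorname{Rot}(\theta)x$ for some $x\ne0$.

Theorem 2 excludes this for $\theta>\varphi+\nu\approx60.45^\circ$. For all other $\theta$, a real $x$ satisfies (3) with $(s,S)=(1/2,2)$.

| Information used | Certified angles |
|---|---|
| The inequalities (1) evaluated on the pair, including small gain and small phase | none |
| The class with one of its gain bounds dropped | none below $67.4^\circ$ |
| Polar decomposition and the Kantorovich inequality | $\theta>66.87^\circ$ |
| Theorem 1 (exact) | $\theta>60.45^\circ$ |

The second row follows from (3) with $(s,S)=(0.1,2)$ or $(1/2,10)$. Hence even exact tests for the two one-sided classes, taken together, are weaker than Theorem 1.

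### B. Two Blocks in Series

Take two model matrices with $\alpha=10^\circ$ and $M/m=1.5$. By (6), the worst phase of their product is $23.0^\circ$. The series theorem of [1] gives $53.8^\circ$, or $28.8^\circ$ with normalized defects. Adding the minimal segmental phases gives $42.7^\circ$.

## VIII. Conclusions

A matrix with two-sided gain bounds and a phase sector narrower than a half-plane acts on any single input like a $2\times2$ matrix with the same bounds. Inequality (3) describes this action exactly. It yields a lossless frequency-wise test and optimal bounds on the Crawford defect, the segmental phase, and the phase of a cascade.

## Appendix A. A Two-Disk Lemma

**Lemma 2.** Let $a,d>0$, $|\arg\beta|<\pi/2-\alpha$, and $q(w)=2\operatorname{Re}(\bar\beta w)-a-d|w|^2$. Put
$$\mu=mM,\qquad \tau=a\beta+\mu d\bar\beta,\qquad \rho^2=|\beta|^2-ad .$$
If $A\in\mathcal R_n(m,M,\alpha)$ and $q(A)$ is singular, then $\rho^2\ge0$ and some $t\in\mathbb C$ satisfies
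$$\big||\beta|^2t-\tau\big|\le\rho\,|M\beta-m\bar\beta|,\qquad |ad\,t-\tau|\le\rho\,|a-\mu de^{-2j\alpha}|. \tag{7}$$
If $\rho>0$ and all $q_i(A)\succ0$, both inequalities are strict. If $A$ is $2\times2$ with singular values $m,M$ and phases $\pm\alpha$, both are equalities with $t=\operatorname{tr}A$.

*Proof.* The matrices $P=aI+dA^*A$ and $R=\bar\beta A+\beta A^*$ are positive definite, and $Px=Rx$ for some $x\ne0$. This equation says that $A^*u=v$, where
$$u=(dA-\beta I)x,\qquad v=(\bar\beta A-aI)x .$$
Expanding and using $x^*Px=x^*Rx$ gives
$$\|u\|^2=\rho^2\|x\|^2,\qquad \|v\|^2=\rho^2\|Ax\|^2,\qquad u^*Au=v^*u=\rho^2x^*Ax. \tag{8}$$
Let $T=A+\mu A^{-1}$. Since $Px=Rx$, we can define
$$t=\frac{x^*PTx}{x^*Px}=\frac{x^*RTx}{x^*Rx}.$$
Direct substitution shows that
$$(|\beta|^2T-\tau I)x=\beta v-\mu\bar\beta A^{-1}u=(\beta A^*-\mu\bar\beta A^{-1})u,$$
$$(ad\,T-\tau I)x=au-\mu dA^{-1}v=(aI-\mu dA^{-1}A^*)u .$$

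Let $\sigma_k$ be the singular values of $A$. By the singular value decomposition, the squared $P$-norm of the first vector is at most
$$\max_k|\beta\sigma_k-\mu\bar\beta/\sigma_k|^2\,\big(a\|u\|^2+d\|A^*u\|^2\big).$$
By (8), the last factor equals $\rho^2\|x\|_P^2$.

By (2), $A^{-1}A^*=Q^{-1}\operatorname{diag}(e^{-2j\phi_k})Q$, and $R$ is diagonal in the same coordinates. So the squared $R$-norm of the second vector is at most
$$\max_k|a-\mu de^{-2j\phi_k}|^2\,\|u\|_R^2,$$
and $\|u\|_R^2=\rho^2\|x\|_R^2$ by (8).

The function
$$|\beta\sigma-\mu\bar\beta/\sigma|^2=|\beta|^2(\sigma^2+\mu^2/\sigma^2)-2\mu\operatorname{Re}\beta^2$$
is largest on $[m,M]$ exactly at the two endpoints. The function $|a-\mu de^{-2j\phi}|$ is largest on $[-\alpha,\alpha]$ exactly at $\pm\alpha$. The Cauchy–Schwarz inequality in each of the two inner products now gives (7) and its strict version.

In the $2\times2$ case of the statement, $\det A=\mu$, so $T=(\operatorname{tr}A)I$. Every estimate above is then an equality. ∎

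## Appendix B. Proof of (b)⇔(c) in Theorem 1

Every $2\times2$ matrix satisfies
$$\det(e^{-j\gamma}C+e^{j\gamma}C^*)=2\operatorname{Re}(e^{-2j\gamma}\det C)+|\operatorname{tr}C|^2-\operatorname{tr}C^*C. \tag{9}$$
If $C$ has singular values $s\le S$ and phases $\phi_2\le\phi_1$, evaluating (9) through (2) gives
$$|\operatorname{tr}C|^2=s^2+S^2+2sS\cos(\phi_1-\phi_2). \tag{10}$$

**(b)⇒(c).** Write $C=\begin{bmatrix}z&b\\h&b'\end{bmatrix}$. Clearly $z\in\Sigma_\alpha$ and $m\le s\le g\le S\le M$. We use the identity
$$h\operatorname{tr}C=(\bar zb+hb')+(hz-\bar zb).$$
The first bracket is $(C^*C)_{12}$, whose modulus is $G$. By (2), the squared modulus of the second is
$$|\det(\bar zC-zC^*)|=4sS|z|^2\sin\theta_1\sin\theta_2,$$
where $\theta_1=\phi_1-\arg z$ and $\theta_2=\arg z-\phi_2$.

Put $r_0=(S-s)/(2\sqrt{sS})$ and $c_0=\cos\frac{\phi_1-\phi_2}2\ge\cos\alpha$. The triangle inequality and (10) give
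$$h\sqrt{r_0^2+c_0^2}\le k_1r_0+k_2c_0,$$
where
$$k_1=\frac G{S-s}=\frac{2g\sqrt{u_1u_2}}{u_1+u_2},\qquad u_1=\frac{S-g}{S+g},\quad u_2=\frac{g-s}{g+s},$$
$$k_2=\frac{2|z|\sqrt{t_1t_2}}{1-t_1t_2},\qquad t_i=\tan\frac{\theta_i}2 .$$
If $s=S$, set $k_1=0$.

Replacing $(\phi_1,\phi_2)$ by $(\alpha,-\alpha)$ can only increase $k_2$. Make this replacement in $k_2$, and multiply the inequality by $\cos\alpha/c_0$. This changes $c_0$ to $\cos\alpha$ and $r_0$ to a number $r_0'\le r_0$.

Finally, scale $u_1$ and $u_2$ down by a common factor. This shrinks $[s,S]$ continuously toward $g$ and leaves $k_1$ unchanged. Stop when $(S-s)/(2\sqrt{sS})=r_0'$. Our inequality is now (3) divided by $2\sqrt{sS}$.

**(c)⇒(b).** If $\operatorname{Re}z\ge g\cos\alpha$, take $C=\begin{bmatrix}z&-h\\h&\bar z\end{bmatrix}$. This is $g$ times a unitary matrix with phases $\pm\arccos(\operatorname{Re}z/g)$.

Otherwise $h>0$, and (3) fails at $s=S=g$. By shrinking $[s,S]$ we may assume $\ell h=G+F$. Put $\mu=sS$. Then
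$$G^2=g^2(S-s)^2-(g^2-\mu)^2,\qquad F^2=\mu(z^2+\bar z^2)-2\mu|z|^2\cos2\alpha .$$
In particular $G<\ell g$, so $z\ne0$. Let
$$L=\ell|z|^2+hF=\ell g^2-hG>0 .$$
The formulas for $G^2$ and $F^2$, followed by $G=\ell h-F$, give
$$|\mu\bar z+g^2z|^2=(\ell^2g^2-G^2)|z|^2+g^2F^2=L^2 .$$
Hence $\zeta=(\mu\bar z+g^2z)/L$ has modulus one. Define
$$C=\begin{bmatrix}z&(hz-F\zeta)/\bar z\\ h&\ell\zeta-z\end{bmatrix}. \tag{11}$$
Then $\det C=\mu$, $\operatorname{tr}C=\ell\zeta$, and $(C^*C)_{12}=G\zeta$. It follows that
$$\operatorname{tr}C^*C=g^2+(\mu^2+G^2)/g^2=s^2+S^2,$$
so the singular values of $C$ are $s$ and $S$.

For $|\gamma|<\pi/2-\alpha$, the determinant (9) equals $2\mu(\cos2\gamma+\cos2\alpha)>0$. The corner entry $2\operatorname{Re}(e^{-j\gamma}z)$ is also positive. Thus $\mathcal W(C)\subseteq\Sigma_\alpha$, and by (10) the phases of $C$ are $\pm\alpha$. ∎

## Appendix C. Proof of (a)⇒(b) in Theorem 1

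Suppose that $Ax=y$ with $A$ in the class, but (b) fails. Then $\operatorname{Re}z>0$ and $h>0$.

**Step 1: an extremal $2\times2$ matrix.** For $0\le\epsilon<1$, enlarge the bounds to
$$\big((1-\epsilon)m,\ \ M/(1-\epsilon),\ \ \alpha+\epsilon(\pi/2-\alpha)\big).$$
For $\epsilon$ near 1, the first construction in Appendix B gives (b). By compactness there is a least $\epsilon$ for which (b) holds, and it is positive.

From now on, $m,M,\alpha$ and $q_i$ refer to these enlarged bounds. Call a matrix *strict* if it makes all four $q_i$ positive definite. Every matrix of the original class is strict. By minimality of $\epsilon$, no strict $2\times2$ matrix maps $x_0=(1,0)^{\mathsf T}$ to $y_0=(z,h)^{\mathsf T}$.

Let $C$ be the matrix with $Cx_0=y_0$ constructed in Appendix B for the enlarged bounds.

**Step 2: the multiplier.** The corner entry of $q_i(C)$ is $x^*q_i(A)x>0$. So $q_i(C)$ is either positive definite or has a one-dimensional kernel, spanned by a unit vector $n_i$.

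Write $a_i,\beta_i,d_i$ for the coefficients of $q_i$. The derivative of the zero eigenvalue of $q_i(C)$ in a direction $E$ is
$$2\operatorname{Re}\big[((\beta_iI+d_iC)n_i)^*En_i\big].$$
No $E$ with $Ex_0=0$ makes all these derivatives positive. By Gordan's theorem of the alternative, some nontrivial nonnegative combination of them vanishes for all such $E$.

Hence there are matrices $N_i\succeq0$ of rank at most one, not all zero, and a vector $u$ such that
$$q_i(C)N_i=0,\qquad N_\beta+CN_d=ux_0^* .$$
Here $N_a=\sum a_iN_i$, $N_\beta=\sum\beta_iN_i$, and $N_d=\sum d_iN_i$.

The vectors $x_0,y_0$ form a basis. Write $u=\beta x_0+dy_0$ and $-C^*u=ax_0+\beta'y_0$. The equation $\sum q_i(C)N_i=0$ becomes
$$N_a=CN_dC^*+ax_0x_0^*-\bar d\,y_0y_0^*+(\beta'-\bar\beta)y_0x_0^* .$$
Since $N_a$ and $N_d$ are Hermitian, $a$ and $d$ are real and $\beta'=\bar\beta$.

Let $q$ be the quadratic function with coefficients $a,\beta,d$. Then
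$$q(C)x_0=0,\qquad\text{and so}\qquad x^*q(A)x=0. \tag{12}$$
Put $Z=dx_0x_0^*-N_d$. Comparing coefficients gives, for all $w\in\mathbb C$,
$$q(w)x_0x_0^*-\sum_iq_i(w)N_i=(C-wI)Z(C-wI)^*. \tag{13}$$
In particular,
$$Z=dx_0x_0^*+N_1-N_2,\qquad CZC^*=ax_0x_0^*-M^2N_1+m^2N_2. \tag{14}$$

We check that $q\not\equiv0$. Suppose otherwise, and take $w$ outside the spectrum of $C$ with all $q_i(w)>0$. Then (13) gives $Z\preceq0$. The ranges of $N_1$ and $N_2$ lie in different eigenspaces of $C^*C$, so they are orthogonal. By (14) we get $N_1=0$, then $N_2=0$, and so $Z=0$. Now (13) forces all $N_i=0$, a contradiction.

**Step 3: $Z$ is not negative definite.** Choose $v\ne0$ with $v^*Zv\ge0$. Multiply (13) on the left by $v^*\operatorname{adj}(C-wI)$ and on the right by its conjugate transpose. This gives
$$|f(w)|^2q(w)=\sum_i|f_i(w)|^2q_i(w)+(v^*Zv)\,|\det(C-wI)|^2$$
for certain polynomials $f,f_i$. Here $f(w)=v^*\big((\operatorname{tr}C-w)x_0-y_0\big)$, which is not identically zero.

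For any $n\times n$ matrix $X$, substitute $X^{*k}X^l$ for each monomial $\bar w^kw^l$. This sends $|f|^2q$ to $f(X)^*q(X)f(X)$, and acts likewise on the other terms. Therefore $q(X)\succeq0$ whenever $X$ is strict and $f(X)$ is invertible. By density, this holds on the whole open set of strict matrices.

By (12), $A$ is then a local minimizer of $X\mapsto x^*q(X)x$. The gradient vanishes, so $\beta x+dy=0$. Since $h>0$, this gives $\beta=d=0$, and then $a=0$ by (12). This contradicts $q\not\equiv0$.

**Step 4: $Z$ is negative definite.** Each right-hand side in (14) must contain two negative rank-one terms. So $a,d<0$ and $N_1,N_2\ne0$. Thus $C$ has singular values $m<M$, and it is the matrix (11) with $(s,S)=(m,M)$. Since $A$ is strict, $F,G>0$.

Change the signs of $a$ and $d$, so that $q=2\operatorname{Re}(\bar\beta w)-a-d|w|^2$ with $a,d>0$. The two components of $q(C)x_0=0$ read
$$a+dg^2=2\operatorname{Re}(\bar\beta z),\qquad dGz+F\beta=2h\zeta\operatorname{Re}(\bar\beta z).$$
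Scale $q$ so that $a+dg^2=L/h$, and put $\kappa=g^2-dG$. The second equation becomes $F\beta=\mu\bar z+\kappa z$. Multiplying by $2\bar z$ and taking real parts gives
$$FL/h=\mu(z^2+\bar z^2)+2\kappa|z|^2 .$$
With the formulas for $F^2$, $G^2$, and $L$, we obtain in turn
$$2\kappa=\frac{\ell F}h-2\mu\cos2\alpha=m^2+M^2-\frac{\ell G}h,\qquad \frac{GL}h=g^4+\mu^2-2\kappa g^2 .$$
Hence
$$F\beta=\mu\bar z+\kappa z,\qquad Gd=g^2-\kappa,\qquad Ga=\mu^2-\kappa g^2. \tag{15}$$

We verify the hypotheses of Lemma 2. Since $a,d>0$, we have $\kappa<\min(g^2,\mu^2/g^2)\le\mu$. Also $\kappa>-\mu\cos2\alpha$. Therefore
$$0<\frac{\mu-\kappa}{\mu+\kappa}<\cot^2\alpha .$$
Because $F\beta=(\mu+\kappa)\operatorname{Re}z-j(\mu-\kappa)\operatorname{Im}z$ and $z\in\Sigma_\alpha$, it follows that $|\arg\beta|<\pi/2-\alpha$. Moreover, (8) applied to $C$ gives $\rho=\|dy_0-\beta x_0\|>0$.

Put $\Lambda=\mu^2-\kappa^2$. From (15),
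$$FG\,\tau=\Lambda L\zeta,\qquad F^2|\beta|^2=\Lambda|z|^2+\kappa\frac{FL}h,\qquad G^2ad=\Lambda g^2-\kappa\frac{GL}h .$$
Since $G|z|^2+Fg^2=hL$, these combine to give
$$(F|\beta|^2+G\,ad)\,\zeta=h\tau. \tag{16}$$

Now consider the strictly convex function
$$\Theta(t)=\frac F{|\beta|^2}\big||\beta|^2t-\tau\big|^2+\frac G{ad}\,|ad\,t-\tau|^2 .$$
Its minimizer is $(F+G)\tau/(F|\beta|^2+G\,ad)$. By (16) and $F+G=\ell h$, this equals $\ell\zeta=\operatorname{tr}C$.

By Lemma 2 applied to $C$, both inequalities (7) are equalities at this minimizer. So no $t$ satisfies both strictly. By Lemma 2 again, $q(X)$ is nonsingular for every strict $X$.

Lemma 1, applied to the original class, joins $A$ to a scalar matrix through strict matrices. The inertia of $q$ is constant along this path, so $q(A)$ is definite. This contradicts (12) and completes the proof. ∎

## Appendix D. Proof of Theorem 2

Scale $x$ and $A$ so that $\|x\|=g=1$; this does not change $\nu$ or $\varphi$. Put $\xi=\operatorname{Re}z$. Since $G\le S-s$, inequality (3) gives, for some $r'\in[0,r]$,
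$$hp'\le r'+\sqrt{\xi^2-(1-h^2)\cos^2\alpha},\qquad p'=\sqrt{r'^2+\cos^2\alpha}.$$

If $\xi<\cos\alpha$, this fails at $r'=0$, so we may decrease $r'$ until equality holds. Squaring then gives $\xi=p'-hr'$. If $\xi\ge\cos\alpha$, take $r'=0$. In both cases $\xi+hr'\ge p'$.

Write $r'=\tan\nu'$. The last inequality says that the unit vector $(\operatorname{Re}z,\operatorname{Im}z,h)$ lies within angle $\arcsin(\sin\alpha\cos\nu')$ of $(\cos\nu',0,\sin\nu')$. By the spherical triangle inequality, its angle to $(\cos\gamma,\sin\gamma,0)$ is at most
$$\arcsin(\sin\alpha\cos\nu')+\arccos(\cos\gamma\cos\nu').$$
Since $\cos\gamma\ge\sin\alpha$, this expression is nondecreasing in $\nu'$. So it is at most $\psi(\gamma)$, which proves the inequality.

For optimality, first let $\nu,\gamma>0$. Put $\lambda=\sin\gamma/r$, choose $b>1$ with $b-1/b=2/\lambda$, and define
$$E(\gamma)=\begin{bmatrix}\cos\gamma&b\sin\gamma\\-b^{-1}\sin\gamma&\cos\gamma\end{bmatrix},\qquad x_b=\begin{bmatrix}b\\j\end{bmatrix}. \tag{17}$$
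Then $E(\gamma)x_b=e^{j\gamma}x_b$. Also, $E(\gamma)$ is $\sec\nu\operatorname{Rot}(\varphi-\psi(\gamma))$ plus a symmetric traceless matrix of norm $r$. Hence
$$\sqrt{mM}\operatorname{Rot}(\psi(\gamma))E(\gamma)$$
is a model matrix, and it gives equality at $x_b$.

The remaining cases follow by conjugation ($\gamma<0$), by compactness ($\gamma=0$), or from scalar matrices ($\nu=0$). For $n>2$, add a scalar direct summand. ∎

## Appendix E. Proof of Theorem 3 and of (6)

We use the triangle inequality for the angle $\arccos\big(\operatorname{Re}x^*y/(\|x\|\|y\|)\big)$, as in [14], [7]. By Theorem 2, for $0\le\gamma_k\le\pi/2-\alpha_k$ the angle between $x$ and $e^{\mp j\sum\gamma_k}Bx$ is at most $\sum\psi_k(\gamma_k)$.

*Sectoriality.* Taking all $\gamma_k=0$ shows that (4) is sufficient. Conversely, for real $x$ and $0\le\theta\le\varphi_k+\nu_k$, the pair $y=\sqrt{m_kM_k}\operatorname{Rot}(\theta)x$ satisfies (3) with $(s,S)=(m_k,M_k)$. Indeed, (3) reduces to $\sin(\theta-\varphi_k)\le\sin\nu_k$. If (4) fails, we can choose such angles with sum $\pi/2$, and then $x^*Bx=0$.

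*The bound.* The left side of (5) is strictly increasing in $\lambda$. It is below $\pi/2$ at $\lambda=0$ and at least $\pi/2$ at $\lambda=1/\max r_k$. So the solution exists and is unique.

Put $\gamma_k=\arcsin(\lambda r_k)$. Then (5) says that $\sum\psi_k(\gamma_k)=\pi/2$. Each $\psi_k$ is strictly increasing on $[0,\pi/2]$, and $\psi_k(\pi/2-\alpha_k)=\pi/2$. Hence $\gamma_k\le\pi/2-\alpha_k$, and
$$\operatorname{Re}\big(e^{\mp j\sum\gamma_k}x^*Bx\big)\ge0 .$$
Together with $\operatorname{Re}x^*Bx>0$, this gives $\mathcal W(B)\subseteq\Sigma_{\alpha_*}$. The gain bounds are immediate.

*Optimality.* All factors share the same $\lambda$, and hence the same $b$ in (17). Let $\Psi_k=\sum_{i\le k}\psi_i(\gamma_i)$ and take the model matrices
$$A_k=\sqrt{m_kM_k}\,\operatorname{Rot}(\Psi_k)\,E(\gamma_k)\operatorname{Rot}(-\Psi_{k-1}).$$
Then $Bx_b$ is a positive multiple of $e^{j\sum\gamma_k}\operatorname{Rot}(\pi/2)x_b$. Since $x_b^*\operatorname{Rot}(\pi/2)x_b=-2jb$, the argument of $x_b^*Bx_b$ is $-\alpha_*$.

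If all $\nu_k=0$, the choice $\gamma_k=0$ gives the half-angle $\sum\alpha_k$, and scalar matrices attain it.

*Formula (6).* A real sectorial $2\times2$ matrix with determinant one and positive trace has phases $\pm\arcsin k$, where $k$ is the norm of its skew-symmetric part. For a product of two model matrices scaled to determinant one,
$$k=|p_1\sin\alpha_2+p_2\sin\alpha_1+r_1r_2\sin\vartheta|,$$
where $\vartheta$ is a free angle set by the relative orientation of $H_1$ and $H_2$. Model matrices attain $\alpha_*$, so maximizing over $\vartheta$ gives (6). ∎
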